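# Short Proofs for Multi-Stage Selection under Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Hügging showed that multi-stage selection is strongly NP-hard when each item has a bounded number of changes, already with one selected item per stage and at most two changes per item. Their proof relies on a strengthened hardness result for an interval scheduling problem. We replace it by a short, direct reduction from Vertex Cover that uses only the costs zero and one. They also showed that the problem is tractable when changes carry positive penalties or are bounded per stage, provided that the number of selected items in each stage is prescribed exactly. We derive both of these results from one observation: a suitable constraint matrix is the network matrix of a path with pendant arcs.

## 1 Introduction

Suppose that a prescribed number of $n$ items must be chosen in each of $T$ stages, at costs that vary from stage to stage. If the stages are independent, one takes the cheapest items every time. The problem becomes interesting when changing the selection is expensive or is permitted only to a limited extent, for instance because the items are machines that suffer from frequent restarts.

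Buchheim and Hügging [3] determined the complexity of three models of this kind. Limiting the changes of each item leads to a strongly NP-hard problem. Penalizing the changes, or limiting them in each stage, leads to tractable problems. The main purpose of this paper is to give a simpler proof of the hardness theorem. We also simplify the proofs of the two tractability theorems, so that all three results are obtained at full strength.

### 1.1 Related literature

The hardness proof in [3] starts from Interval Selection on three machines, which Böhmová et al. [2] proved NP-complete by a reduction from a satisfiability problem with bounded occurrences. That reduction has to be inspected to obtain intervals of length two with integer endpoints, and a second reduction then leads to multi-stage selection. For penalized changes, total unimodularity is shown in [3] by an induction over the stages, with a case analysis for the Ghouila-Houri criterion. Bounds per stage are handled by a separate flow model for equal selection bounds, to which the general case is reduced using auxiliary items with large costs. A model with transition costs for general matroid bases was studied earlier by Gupta et al. [4].

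The hard case is closely related to dividing a line of goods into contiguous bundles, where goods play the role of stages and agents the role of items. Aumann et al. [1] prove that maximizing welfare in this setting is strongly NP-hard, starting from 3-Dimensional Matching and passing through two intermediate problems. Kawase et al. [7] reduce a bounded-occurrence version of 3-SAT to the question whether every good can be given to an agent who wants it; see also Misra et al. [8], and Moran and Snir [9] for the related problem of convex recoloring. The hardness theorem of [3], even with costs zero and one, could be deduced from [7] after adding a stage that excludes the pattern on–off–on. This would again leave the work to a cited reduction.

The construction closest to ours is due to Igarashi and Peters [5, Theorem 3.3], who study Pareto-optimal allocations on disjoint unions of paths. From an instance of Exact Cover by 3-Sets, they build one path per set, one agent per element who wants the occurrences of that element, and a limited number of agents who want everything. Our reduction has the same layout. Separating the blocks by positions reserved for private agents is also a known device, used for example in [1].

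### 1.2 Problem formulation and contribution

Write $[k]:=\{1,\dots,k\}$ and $a^+:=\max\{a,0\}$. An instance specifies costs $c^{(t)}\in\mathbb{Q}^n$ and integers $K^{(t)}\in\{0,\dots,n\}$ for $t\in[T]$. A *selection* is a sequence $x$ of vectors $x^{(1)},\dots,x^{(T)}\in\{0,1\}^n$ with

$$\sum_{i=1}^n x_i^{(t)}=K^{(t)}\qquad\forall t\in[T], \tag{SEL}$$

and its cost is $c(x):=\sum_{t=1}^T {c^{(t)}}^\top x^{(t)}$. Following [3], we call item $i$ a *switch*, which is *on* at stage $t$ if $x_i^{(t)}=1$ and *off* otherwise.

We consider three minimization problems over the set of selections. Given rational penalties $\mu_i^{(t)},\lambda_i^{(t)}\ge 0$, the problem with *transition cost* is

$$\min\; c(x)+\sum_{t=2}^T\sum_{i=1}^n\Big(\mu_i^{(t)}\big(x_i^{(t)}-x_i^{(t-1)}\big)^+ +\lambda_i^{(t)}\big(x_i^{(t-1)}-x_i^{(t)}\big)^+\Big). \tag{PEN}$$

The problems with bounded *switch-wise* and *time-wise* variation are

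$$\min\; c(x)\quad\text{s.t.}\quad \sum_{t=2}^{T}\big|x_i^{(t)}-x_i^{(t-1)}\big|\le S_i\qquad\forall i\in[n] \tag{SW}$$

and

$$\min\; c(x)\quad\text{s.t.}\quad \sum_{i=1}^{n}\big|x_i^{(t)}-x_i^{(t-1)}\big|\le S_{t-1}\qquad\forall t\in\{2,\dots,T\}. \tag{TW}$$

The *zero-start variant* of a problem has an additional stage $0$ with $K^{(0)}=0$, so that being on at stage $1$ counts as a change.

Our contribution lies in the proofs. In Section 3.1, we show the hardness of SW by a single reduction from unrestricted Vertex Cover. There is no intermediate problem, no bound on occurrences, and no estimate of the objective value. The argument rests on the fact that the pattern off–on–off–on requires three changes. In Section 2, we describe one tree that replaces the induction and case analysis for PEN. In Section 3.2, the same tree settles TW directly for arbitrary values $K^{(t)}$.

Besides the polynomial solvability of linear programs and minimum-cost flow problems, we use only the following classical facts.

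- **(F1)** Vertex Cover is NP-complete [6]. Given a simple graph $G=(V,E)$ and $k\in[|V|]$, it asks whether some set of at most $k$ vertices contains an endpoint of every edge.
- **(F2)** Take a tree with oriented arcs and a family of paths in it, each traversed in a given direction. The associated *network matrix* has a row for each arc and a column for each path. An entry is $+1$ if the path uses the arc forwards, $-1$ if it uses the arc backwards, and $0$ otherwise. Every network matrix is totally unimodular [11]; see also [10, Section 19.3].
- **(F3)** Total unimodularity is preserved by deleting rows or columns, by appending the negative of a row, and by appending a signed unit vector as a row or column. A binary linear program with a totally unimodular matrix and integer right-hand sides has an integral LP relaxation, and hence is solvable in polynomial time [10, Chapter 19].

## 2 Multi-Stage Selection with transition cost

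As in [3], we record the activations and deactivations by variables $u_i^{(t)}$ and $d_i^{(t)}$. Since the penalties are non-negative, PEN is equivalent to

$$\begin{aligned}
\min\quad & c(x)+\sum_{t=2}^T\sum_{i=1}^n\big(\mu_i^{(t)}u_i^{(t)}+\lambda_i^{(t)}d_i^{(t)}\big)\\
\text{s.t.}\quad & \textstyle\sum_{i=1}^n x_i^{(t)}=K^{(t)} && \forall t\in[T]\\
& x_i^{(t)}-x_i^{(t-1)}-u_i^{(t)}\le 0 && \forall i\in[n],\ t\in\{2,\dots,T\}\\
& x_i^{(t-1)}-x_i^{(t)}-d_i^{(t)}\le 0 && \forall i\in[n],\ t\in\{2,\dots,T\}\\
& x,u,d\text{ binary.}
\end{aligned} \tag{1}$$

We first examine a slightly different matrix, which will be used again in Section 3.2. Let $N$ be the coefficient matrix of the following linear forms in $(x,u)$:

$$\begin{aligned}
A_t&:=\textstyle\sum_{i=1}^n x_i^{(t)} && \forall t\in[T],\\
B_{it}&:=x_i^{(t)}-x_i^{(t-1)}-u_i^{(t)} && \forall i\in[n],\ t\in\{2,\dots,T\},\\
C_t&:=\textstyle\sum_{i=1}^n u_i^{(t)} && \forall t\in\{2,\dots,T\}.
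\end{aligned}$$

**Lemma 2.1.** *The matrix $N$ is a network matrix. In particular, it is totally unimodular.*

*Proof.* Start with a path $h_1\to h_2\to\dots\to h_{T+1}$ and label the arc $(h_t,h_{t+1})$ by $A_t$. To each inner node $h_t$, attach leaves $p_{1t},\dots,p_{nt}$ and $q_t$, using arcs $(p_{it},h_t)$ labeled $B_{it}$ and an arc $(q_t,h_t)$ labeled $C_t$. Set $p_{i1}:=h_1$ and $p_{i,T+1}:=h_{T+1}$.

The path from $p_{it}$ to $p_{i,t+1}$ uses $B_{it}$ forwards (if $t>1$), then $A_t$ forwards, and then $B_{i,t+1}$ backwards (if $t<T$). This is the column of $x_i^{(t)}$. The path from $q_t$ to $p_{it}$ uses $C_t$ forwards and $B_{it}$ backwards. This is the column of $u_i^{(t)}$. Total unimodularity follows from (F2). □

This yields Lemma 2.1 and Theorem 2.2 of [3].

**Theorem 2.2.** *The constraint matrix of (1) is totally unimodular. Hence PEN, with non-negative penalties, is solvable in polynomial time by linear programming.*

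*Proof.* Delete the rows $C_t$ and the $u$-columns from $N$, and append the negative of each row $B_{it}$. For each of the resulting $2n(T-1)$ difference rows, append a column whose only non-zero entry is a $-1$ in that row. The result is the matrix of (1), so both claims follow from Lemma 2.1 and (F3). □

## 3 Multi-Stage Selection under Bounded Variation

We now turn to hard bounds, beginning with the main theorem.

### 3.1 Switch-wise variation

The following statement contains Theorem 3.4 of [3]. Its proof uses only (F1).

**Theorem 3.1.** *Problem SW and its zero-start variant are strongly NP-hard, even if $K^{(t)}=1$ for all $t\in[T]$, $S_i=2$ for all switches $i$, and all costs belong to $\{0,1\}$.*

*Proof.* Let $G=(V,E)$ and $k$ form an instance of Vertex Cover. For each vertex $v$, write down a *block* consisting of the letter $v$ followed by the edges incident to $v$. Concatenate all blocks to a word $w_1\dots w_T$ over the alphabet $V\cup E$. Every vertex occurs once in this word, and every edge occurs twice, once in the block of each endpoint.

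The stages are the $T=|V|+2|E|$ positions of the word. The switches are the letters in $V\cup E$ together with $k$ further switches, called *jokers*. Set $K^{(t)}:=1$ and $S_i:=2$ throughout, and define

$$c_i^{(t)}:=\begin{cases}0 & \text{if } i=w_t,\text{ or if $i$ is a joker and } w_t\in E,\\ 1&\text{otherwise.}\end{cases}$$

The construction takes polynomial time. We claim that $G$ has a vertex cover of size at most $k$ if and only if there is a feasible solution of cost zero.

Let $U$ be such a cover. Give each $v\in U$ its own joker, and select this joker at all stages of the block of $v$ except the first. At every remaining stage $t$, select $w_t$. The cost is zero. As $U$ is a cover, at least one occurrence of each edge is taken by a joker, so every letter is selected at most once. Every joker is selected only at consecutive stages. Hence no switch changes more than twice, with or without a zero start.

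Conversely, consider a feasible solution of cost zero. All edges and jokers are off at the first stage of every block. If one of them were on in two different blocks, it would show the pattern off–on–off–on and change at least three times. Thus *every edge and every joker is on in at most one block.* Let $U$ be the set of vertices in whose blocks some joker is on. Then $|U|\le k$. Moreover, each edge $e$ is off at one of its two occurrences. The switch selected there has cost zero and must therefore be a joker, so an endpoint of $e$ lies in $U$. Hence $U$ is a vertex cover. □

**Example 3.2.** *Let $G$ be the path with edges $e=\{a,b\}$ and $f=\{b,c\}$, and let $k=1$. With $*$ denoting the joker, the cover $\{b\}$ gives the following solution of cost zero:*

$$\begin{array}{l|cc|ccc|cc}
\text{letter } w_t & a&e&b&e&f&c&f\\ \hline
\text{selected switch} & a&e&b&*&*&c&f
\end{array}$$

### 3.2 Time-wise variation

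It is noted in [3] that total unimodularity is lost when bounds on $\sum_i\big(u_i^{(t)}+d_i^{(t)}\big)$ are added to (1). The flow model for equal selection bounds in [3] instead bounds only the number of activations, after rounding. We apply this idea directly to the integer program, for arbitrary $K^{(t)}$, and obtain Theorem 3.14 of [3].

**Theorem 3.3.** *Problem TW and its zero-start variant are solvable in polynomial time, either by linear programming or by one minimum-cost flow computation in a network with $O(nT)$ arcs.*

*Proof.* The zero-start variant is an instance of TW with $T+1$ stages, so it suffices to treat TW. Since $|a|=2a^+-a$, every selection satisfies

$$\sum_{i=1}^n\big|x_i^{(t)}-x_i^{(t-1)}\big|=2\sum_{i=1}^n\big(x_i^{(t)}-x_i^{(t-1)}\big)^+-\big(K^{(t)}-K^{(t-1)}\big). \tag{2}$$

The left-hand side is therefore at most $S_{t-1}$ if and only if the number of activations at stage $t$ is at most

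$$R_t:=\Big\lfloor \tfrac12\big(S_{t-1}+K^{(t)}-K^{(t-1)}\big)\Big\rfloor .$$

If some $R_t$ is negative, the instance is infeasible. Otherwise, we solve the equivalent program

$$\min\; c(x)\quad\text{s.t.}\quad A_t=K^{(t)},\quad B_{it}\le 0,\quad C_t\le R_t,\quad x,u\text{ binary}, \tag{3}$$

with indices ranging as in Section 2. Its matrix is $N$, so linear programming suffices by Lemma 2.1 and (F3).

To read (3) as a flow problem, take the tree of Lemma 2.1. For each variable, add an arc from the end of its path back to the start, and send the value of the variable around the resulting cycle. This gives a circulation with values $(x,u)$ on the new arcs and values $A_t$, $B_{it}$, $C_t$ on the tree arcs. Every circulation arises in this way, since a circulation supported on a tree is zero. Thus (3) asks for an integer circulation of minimum cost $c(x)$ subject to the arc bounds

$$0\le x,u\le 1,\qquad A_t=K^{(t)},\qquad -2\le B_{it}\le 0,\qquad 0\le C_t\le R_t,$$

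where the lower bounds on $B_{it}$ and $C_t$ are redundant. □

## 4 Conclusion and future research

The three main complexity results of [3] follow from two small constructions. With switch-wise bounds, the incidence lists of a graph, written one after another, already encode Vertex Cover. With penalties or time-wise bounds, the constraints are described by a path with pendant arcs.

Our arguments do not settle the two complexity questions raised at the end of [3]. If (SEL) is relaxed to an inequality in the time-wise model, the last term of (2) is no longer constant. If the total number of changes over all switches and stages is bounded, the rows $C_t$ are replaced by their sum, which does not correspond to an arc of our tree.
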